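\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\bom}{\boldsymbol{\omega}}

\title{Global Convergence of Alternating Minimization\\ for Few-Shot Linear Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear meta-learning, $t$ regression tasks in $d$ dimensions, each with $m$ samples, share an unknown $r$-dimensional subspace. The natural method is alternating minimization, started at random and run on all of the data. Existing guarantees for $m\ll d$ concern modified methods, which start from a spectral estimate and use fresh samples in every step. With noise, they also need $m$ to grow with $t$. We prove that the unmodified method converges globally, at every rank and every noise level. For well-conditioned tasks it needs $m=O(r+\log d/\log(t/d))$ samples per task and a number of tasks nearly linear in $d$. In particular, $O(r)$ samples per task suffice once $t\ge d^{1.01}$. Convergence is linear, and the final error has the optimal order, with no logarithmic factor.
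\end{abstract}

\section{Introduction}

Many learning problems come as a large collection of small tasks. No task has enough data to be solved alone, but together the tasks determine a representation in which each of them is easy. A common way to find it is to draw a representation at random and then alternate: fit one head per task, and refit the representation to those heads.

The basic model for this procedure is linear meta-learning \cite{du,tjj}. There are $t$ linear regression tasks in $d$ dimensions, with $m$ samples each, and all regressors lie in one $r$-dimensional subspace. We ask whether alternating minimization, exactly as it is run in practice, finds this subspace when $m$ is comparable to $r$.

Thekumparampil, Jain, Netrapalli and Oh \cite{tjno} proved that a variant, MLLAM, has nearly optimal error. MLLAM starts near the truth, uses new tasks in each iteration, and splits each task between its two updates. It needs $m\gtrsim\log t$. A second variant, MLLAMS, discards ill-conditioned tasks, and avoids this logarithm when the noise is vanishingly small. Their paper leaves two questions open. Its experiments succeed from a random start, which leads the authors to suggest that the initialization condition may be an artifact of the proof \cite[Section 6]{tjno}. It also leaves open whether a bounded number of samples per task suffices in the presence of noise \cite[Remark 7]{tjno}.

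\begin{table}[t]
\centering\small
\caption{Guarantees for constant rank, incoherence and signal strength, with noise variance $\sigma^2$. Each result also has a condition on the number of tasks; Theorem~\ref{thm:main} needs $t\ge d\cdot\mathrm{poly}(1+\sigma,\log t)$.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Algorithm & Start & Fresh data per step & Samples per task & Error\\
\midrule
Method of moments \cite{tjj} & -- & -- & $O(1)$ & $\widetilde O(1+\sigma^2)\sqrt{d/mt}$\\
FedRep, $\sigma=0$ \cite{fedrep} & spectral & yes & $\widetilde O(\log t)$ & tends to $0$\\
MLLAM \cite{tjno} & spectral & yes & $\widetilde O((1+\sigma^2)\log t)$ & $\widetilde O(\sigma)\sqrt{d/mt}$\\
MLLAMS \cite{tjno} & spectral & yes & $\widetilde O(1+\sigma^2\log t)$ & $\widetilde O(\sigma)\sqrt{d/mt}$\\
Theorem~\ref{thm:main} & random & no & $O\big(1+\frac{\log d}{\log(t/d)}\big)$ & $O\big(\sigma+\frac{\sigma^2}{\sqrt m}\big)\sqrt{d/mt}$\\
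\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Contributions.}
We answer both questions, for the algorithm with no modification at all. It starts from a uniformly random subspace, reuses every sample in every step, and has no regularization, truncation or task selection. Our condition on the samples per task does not involve the noise level, and it weakens as the number of tasks grows. Table~\ref{tab} compares the result with earlier ones.

The proof has two main ingredients. First, we solve the population version of one iteration at finite $m$, where the fitted heads are strongly correlated with the data. This map contracts the tangent of the largest principal angle globally. Second, we show that the error caused by reusing data is multiplicative. In each direction, it is a small fraction of the signal that the iterate already has in that direction.

\medskip\noindent\textbf{Notations:}
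$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and trace norms, and $\sigma_{\min}$ is the smallest singular value. A scalar added to a matrix stands for a multiple of the identity. In matrix identities, $O(a)$ is a matrix of spectral norm at most an absolute constant times $a$.

\subsection{Related work}

\noindent\textbf{Representation learning for meta-learning.}
Du et al.\ \cite{du} analyze the global minimizer of the empirical risk when $m\gtrsim d$. Moment and spectral estimators \cite{tjj,niu} work with very few samples per task, but their error does not vanish with the noise. Niu et al.\ \cite{niu} identify the optimal rate for well-conditioned tasks at constant noise. Cai, Chakraborty and Kpotufe \cite{cck} remove the condition number from that rate for linear regression with $m\gtrsim d$. The guarantees for alternating methods in \cite{tjno,fedrep,nv} use spectral initialization and sample splitting. Ding, Du and Fang \cite{ddf} analyze a two-phase gradient method from a random start. They assume that the design of each task is a near isometry on $\R^d$, which forces $m\ge d$.

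\medskip\noindent\textbf{Matrix sensing and completion.}
The view of alternating minimization as a perturbed power method comes from \cite{jns,hardt}, where matrix completion is handled by resampling. Li, Liang and Risteski \cite{llr} allow a random start for a variant with clipping. The closest result for the unmodified algorithm is by Lee and St\"oger \cite{ls}. They treat rank-one matrices under dense Gaussian measurements, which satisfy the restricted isometry property. Chandrasekher, Lou and Pananjady \cite{clp} give a sharp rank-one analysis with fresh samples. In meta-learning each measurement involves a single column, and restricted isometry fails.

\medskip\noindent\textbf{Techniques.}
We use leave-one-out trajectories, as developed for nonconvex iterations in \cite{mwcc}. Chen, Chi, Fan and Ma \cite{ccfm} combined them with a sign symmetry of the data to analyze randomly initialized phase retrieval, and \cite{ls} builds on that idea. Our reflection argument is in the same spirit. It uses a symmetry of the initialization, and it still applies after some directions have been learned.

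\section{Problem formulation}

We use the model of \cite{tjj,tjno}. Task $i$ has a design matrix $X_i\in\R^{m\times d}$ and labels $y_i\in\R^m$.

\begin{assume}\label{as:model}
For a fixed orthonormal $U^*\in\R^{d\times r}$ with $d\ge 2r$, and fixed $v_1^*,\dots,v_t^*\in\R^r$,
\[
y_i=X_iU^*v_i^*+\varepsilon_i .
\]
The entries of $X_i$ are $N(0,1)$, those of $\varepsilon_i$ are $N(0,\sigma^2)$, and all are independent.
\end{assume}

\begin{assume}\label{as:inc}
The smallest eigenvalue $\lambda$ of $\Lambda=\frac1t\sum_i v_i^*v_i^{*\top}$ is positive, and $\max_i\|v_i^*\|^2\le\mu r\lambda$.
\end{assume}

In the notation of \cite{tjno}, $\lambda_r^*=r\lambda$ and $\mu$ is the same incoherence parameter. Let $\kappa$ be the condition number of $\Lambda$, and put
\[
\bar r=\frac{\tr\Lambda}{\lambda},\qquad \tau=1+\frac{\sigma^2}{m\lambda},\qquad \Pi=I-U^*U^{*\top}.
\]
Then $r\le\bar r\le\min(\mu,\kappa)\,r$. The error of an orthonormal estimate $U$ is $\|\Pi U\|_F/\sqrt r$. The algorithm minimizes $\sum_i\|y_i-X_iUv_i\|^2$ alternately over the heads $v_i$ and over $U$.

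\section{Main results}

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let Assumptions~\ref{as:model} and~\ref{as:inc} hold, let $0<\delta<1$, and put $L=\delta^{-1}(\mu r+\sigma^2/\lambda)\log(8t)$. Suppose that
\[
t\ge d\,L^{C_0}\qquad\text{and}\qquad m\ge C_0\Big(\bar r+\frac{\log d}{\log(t/d)}\Big).
\]
Then, with probability at least $1-\delta$, every step of Algorithm~1 is uniquely defined and the subspaces $\mathrm{span}(U_k)$ converge. On the same event, for all $0<\epsilon<1$ and all $k\ge C_0\tau\log(t/\epsilon)$,
\begin{equation}\label{eq:main}
\frac{\|\Pi U_k\|_F}{\sqrt r}\le\epsilon+C_0\sqrt{\frac{d+\log(1/\delta)}{t}\Big(\frac{\sigma^2}{m\lambda}+\frac{\sigma^4}{m^2\lambda^2}\Big)} .
\end{equation}
\end{thm}

\noindent\textbf{Remark 1:}
Fix $\delta$. When $\sigma^2\le m\lambda$, the statistical error in \eqref{eq:main} is $O\big((\sigma/\sqrt{\lambda_r^*})\sqrt{dr/(mt)}\big)$. This removes $\sqrt\mu$ and all logarithms from the bound for MLLAM. For bounded $\kappa$ it matches, up to a constant, the lower bound of \cite{tjj} as stated in \cite[Corollary 2]{tjno}. The $\sigma^4$ term dominates only when $\sigma^2>m\lambda$, a regime excluded in \cite{tjno}. It has the order of the second term in the spectral-norm lower bound of \cite{niu}.

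\medskip\noindent\textbf{Remark 2:}
If $m\le r$, almost every subspace fits all labels exactly, so the random start already minimizes the empirical risk. Hence $m>r$ is necessary. For $\kappa=O(1)$ and $t\ge d^{1.01}$, our condition on $m$ is therefore optimal up to a constant, at every noise level. MLLAM needs $m\gtrsim r^2+r(1+\sigma^2/\lambda)\log t$. Even at the smallest admissible $t$, our extra term is $O(\log d/\log\log d)$.

\medskip\noindent\textbf{Remark 3:}
Counting parameters, exact recovery requires $t(m-r)\ge r(d-r)$. So for $m=O(r)$ the number of tasks is optimal up to the factor $L^{C_0}$. We have not optimized $C_0$, and the total sample size of MLLAM has a better dependence on $r$ and $\mu$. Theorem~\ref{thm:main} does not cover $t<d$.

\begin{coro}\label{cor}
Let $\sigma=0$ and $a>0$. Suppose that $t\ge\max(dL^{C_0},d^{1+a})$ and $m\ge C_0(\bar r+1/a)$. With probability at least $1-\delta$, for every $0<\epsilon<1$, after $O(\log(t/\epsilon))$ iterations the heads $v_i$ fitted to $U_k$ satisfy
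\[
\|U_kv_i-U^*v_i^*\|\le\epsilon\|v_i^*\|\qquad\text{for all }i.
\]
\end{coro}

The sample size in Corollary~\ref{cor} does not depend on $\epsilon$, so recovery is exact in the limit. Both results are proved in Appendix~\ref{sec:pf}.

\section{Alternating minimization}

\begin{center}\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm 1:} Alternating minimization from a random start.\\[3pt]
Draw $U_0$ uniformly among orthonormal $d\times r$ matrices. For $k=0,1,2,\dots$
\begin{enumerate}\itemsep0pt
\item $v_i\leftarrow\arg\min_{v\in\R^r}\|y_i-X_iU_kv\|^2$ for every task $i$;
\item $\widehat U\leftarrow\arg\min_{B\in\R^{d\times r}}\sum_{i=1}^t\|y_i-X_iBv_i\|^2$;
\item $U_{k+1}\leftarrow\mathrm{QR}(\widehat U)$.
\end{enumerate}
\end{minipage}}\end{center}

The only input besides the data is $r$. If $U_k$ is multiplied on the right by an invertible matrix, so is $\widehat U$. The sequence of subspaces therefore does not depend on the bases chosen, and step 3 could be omitted. In the proof we choose bases that suit the analysis.

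\section{Proof sketch}

\subsection{Proof sketch for the one-dimensional case}

Let $r=1$, $\sigma=0$, $|v_i^*|=1$ and $q=\langle u^*,u\rangle$. With infinitely many tasks, one iteration multiplies a small $q$ by $1+(m-1)(m-2)/(m+2)$. Uniform concentration bounds the effect of finite $t$ by about $\sqrt{d/t}$. This is far larger than the initial signal $|q|\approx d^{-1/2}$, unless $t\gg d^2$.

We therefore \emph{freeze} the signal. Regard $q_0,q_1,\dots$ as free parameters, and iterate only the component orthogonal to $u^*$. This removes the unstable direction, so the frozen trajectory is Lipschitz in the parameters and in $u_0$. For fixed data, the error in the next signal then concentrates over $u_0$, at a scale below $d^{-1/2}$. Its mean is an odd function of $(q_0,\dots,q_k)$ with a small Lipschitz constant, so it is a small multiple of $\max_l|q_l|$. There are only logarithmically many parameters, and a union bound lets us substitute their true values. The same stability shows that a single task barely moves the frozen trajectory, which keeps every task well conditioned.

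\subsection{Proof sketch for the $r$-dimensional case}

Now $Q=U^{*\top}U$ is a matrix, and different directions can be learned at very different times. We show that the population step has the form $U\mapsto U^*\Psi+\Pi UR$, where
\[
\|R\|\le1\qquad\text{and}\qquad\|QRz\|\le(1-\gamma)\|\Psi z\|\quad\text{for all }z,
\]
with $\gamma=1/(10\tau)$. The first inequality makes frozen trajectories stable. In place of oddness we use the reflection $I-2zz^\top$, which bounds the error in direction $z$ by the signal in that direction alone. The second inequality then survives at finite $t$. It forces $R_0R_1\cdots R_{k-1}$, and with it the trace of the random start, to decay geometrically. Near $U^*$ the iteration is a contraction, so the final error is controlled by one step taken from $U^*$ itself.

\section{Conclusion}

Plain alternating minimization learns a shared linear representation from a random start, with few samples per task and with error of the optimal order. Three questions remain. We do not know whether the term $\log d/\log(t/d)$ is necessary for this algorithm. We do not know the best dependence of $t$ on $r$, or what happens for $t<d$. Finally, the proof uses the rotation invariance of Gaussian covariates, and other designs and nonlinear representations will need further ideas.

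{\small
\begin{thebibliography}{99}\itemsep0pt
\bibitem{cck} T.~Cai, A.~Chakraborty, S.~Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
\bibitem{clp} K.~Chandrasekher, M.~Lou, A.~Pananjady. Alternating minimization for generalized rank one matrix sensing: sharp predictions from a random initialization. arXiv:2207.09660, 2022.
\bibitem{ccfm} Y.~Chen, Y.~Chi, J.~Fan, C.~Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math.\ Program.}, 2019.
\bibitem{fedrep} L.~Collins, H.~Hassani, A.~Mokhtari, S.~Shakkottai. Exploiting shared representations for personalized federated learning. \emph{ICML}, 2021.
\bibitem{ddf} S.~Ding, F.~Du, C.~Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
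\bibitem{du} S.~Du, W.~Hu, S.~Kakade, J.~Lee, Q.~Lei. Few-shot learning via learning the representation, provably. \emph{ICLR}, 2021.
\bibitem{hmt} N.~Halko, P.-G.~Martinsson, J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{hardt} M.~Hardt. Understanding alternating minimization for matrix completion. \emph{FOCS}, 2014.
\bibitem{jns} P.~Jain, P.~Netrapalli, S.~Sanghavi. Low-rank matrix completion using alternating minimization. \emph{STOC}, 2013.
\bibitem{ls} K.~Lee, D.~St\"oger. Randomly initialized alternating least squares: fast convergence for matrix sensing. \emph{SIAM J.\ Math.\ Data Sci.}, 2023.
\bibitem{llr} Y.~Li, Y.~Liang, A.~Risteski. Recovery guarantee of weighted low-rank approximation via alternating minimization. \emph{ICML}, 2016.
\bibitem{mwcc} C.~Ma, K.~Wang, Y.~Chi, Y.~Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found.\ Comput.\ Math.}, 2020.
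\bibitem{meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge, 2019.
\bibitem{nv} S.~Nayer, N.~Vaswani. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. \emph{IEEE Trans.\ Inf.\ Theory}, 2023.
\bibitem{niu} X.~Niu, L.~Su, J.~Xu, P.~Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
\bibitem{sst} A.~Sankar, D.~Spielman, S.-H.~Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J.\ Matrix Anal.\ Appl.}, 2006.
\bibitem{tjno} K.~Thekumparampil, P.~Jain, P.~Netrapalli, S.~Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306, 2021.
\bibitem{tjj} N.~Tripuraneni, C.~Jin, M.~Jordan. Provable meta-learning of linear representations. \emph{ICML}, 2021.
\bibitem{ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
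\end{thebibliography}}

\appendix
\section*{Appendix}

Section~\ref{sec:pf} states five lemmas and derives the main results from them. Sections~\ref{sec:pop}--\ref{sec:frozen} prove the lemmas. Section~\ref{sec:tech} lists the known results that we use.

\section{Analysis of Algorithm 1}

Rescaling the labels does not change the subspaces, so we assume $\mu r\lambda+\sigma^2=1$. Then $\|v_i^*\|^2+\sigma^2\le1$, and each of $r,1/\lambda,\tau,1/\delta,\log t$ is at most $L$. Put
\[
n=m-r,\quad \gamma=\frac1{10\tau},\quad K=2\lceil200\,\tau\log t\rceil,\quad \eta=(d/t)^{1/4},\quad \ell=(t/d)^{c_0}.
\]
Note that $(1-\gamma/2)^{K/2}\le t^{-10}$. The letters $C,c$ denote positive absolute constants that do not depend on $c_0$ or $C_0$. Only finitely many occur. We choose $c_0$ small and then $C_0$ large, so that for each of them
\begin{equation}\label{eq:conv}
L^C\le\ell,\qquad \ell^C\eta\le1,\qquad m\ge C\bar r,\qquad \ell^{-m/8}\le t^{-20}.
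\end{equation}
The last inequality holds because $m\ge C_0\log t/\log(t/d)$. For a unit vector $z\in\R^r$, let $O_z=I-2zz^\top$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf}

\noindent\textbf{Population update:}
Fix an orthonormal $U$, and let $v_i$ be the heads fitted to it. Let $\bar U$ minimize the quadratic function
\begin{equation}\label{eq:poprisk}
B\mapsto\frac1{mt}\sum_i\E\|y_i-X_iBv_i\|^2 .
\end{equation}
Define $Q=U^{*\top}U$, $F=\Lambda^{1/2}Q$ and
\begin{gather*}
s=\frac{\sigma^2+\tr(\Lambda-FF^\top)}{n-1},\qquad W=F^\top F+s,\\
T_1=(I+mF^\top F)^{-1/2},\qquad T_2=(I+m^2F^\top F)^{-1/2}.
\end{gather*}
The normalizers $T_1$ and $T_2$ will keep all bounds free of powers of $m$.

\begin{lemma}\label{lem:pop}
\emph{(a)} $W\succeq\lambda/m$, and the quadratic part of \eqref{eq:poprisk} is at least $\frac12\|BW^{1/2}\|_F^2$. If $U=U^*$, then $\bar U=U^*$.

\emph{(b)} The singular values of $\widetilde U=m\bar UWT_2$ lie in $[L^{-C},L^C]$. With $N=(\widetilde U^\top\widetilde U)^{-1/2}$, there are $r\times r$ matrices $\Psi,R$ such that
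\begin{equation}\label{eq:pop}
\widetilde UN=U^*\Psi+\Pi UR,\qquad \|R\|\le1,\qquad \|QRz\|\le(1-\gamma)\|\Psi z\|\ \text{ for all }z.
\end{equation}

\emph{(c)} The matrices $Q'=\sqrt m\,QT_1$, $T=T_1$ and $T'=T_1^{-1}T_2N$ have norm at most $L^C$. For every unit $z$, each of the following is at most $L^C\|\Psi z\|$:
\[
\|Qz\|,\quad\|Q'z\|,\quad m\|QT_2Nz\|,\quad\|(R-I)z\|,\quad\|O_zMO_z-M\|_F\ \text{ for }M\in\{T,T',R\}.
\]
\end{lemma}
Section~\ref{sec:pop} gives the proof.

\medskip\noindent\textbf{Empirical update:}
Append to $X_i$ the column $\varepsilon_i/\sigma$, or an independent standard Gaussian column if $\sigma=0$. This gives a standard Gaussian matrix $X_i'\in\R^{m\times(d+1)}$. Embed $\R^d$ in $\R^{d+1}$, let $e$ be the last basis vector, and let $\pi$ project onto $\R^d$. Put
\[
\theta_i=U^*v_i^*+\sigma e,\qquad S_i=X_i'^\top X_i'/m,\qquad Z_i=\sqrt m\,(S_i-I),
\]
so that $y_i=X_i'\theta_i$.

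We now treat the small matrices of Lemma~\ref{lem:pop} as free parameters. Let $\Omega$ be the set of tuples $\omega=(Q,Q',\Psi,J,T,T',R)$ of $r\times r$ matrices, each of Frobenius norm at most $\ell$, with $\|R\|\le1$. Let $U,B\in\R^{d\times r}$ range over $\|U\|_F\le2\ell$ and $\|B\|_F\le2\ell^2$, and write $Y=[U^*,e,U,B]$. An orthogonal $r\times r$ matrix $O$ acts by
\[
\omega^O=(QO,\,Q'O,\,\Psi O,\,JO,\,O^\top TO,\,O^\top T'O,\,O^\top RO).
\]
A map $f$ is \emph{equivariant} if $f(UO,BO,\omega^O)=f(U,B,\omega)O$.

Let $\phi$ be a smooth function that equals $1/x$ for $x\ge1/\ell$ and vanishes for $x\le1/(2\ell)$. We apply it to symmetric matrices, and choose it with first two derivatives bounded by $\ell^C$. Define
\begin{gather*}
g_i=\phi(I+m^{-1/2}U^\top Z_iU)\,U^\top Z_i(\theta_i-UQ^\top v_i^*),\qquad w_i=Q'^\top v_i^*+T^\top g_i,\\
h=\frac1t\sum_iv_i^*g_i^\top,\qquad
\cF=\frac1t\sum_i\pi Z_i(\theta_i-Bw_i)w_i^\top,\qquad
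\cR=\frac1t\sum_i\pi S_i(\theta_i-Bw_i)w_i^\top .
\end{gather*}
At the true parameters, $w_i$ will be a rescaled head and $\cR=0$ will be the normal equation of step 2.

For each of these three averages, a bar denotes its expectation at fixed arguments. A tilde denotes the following truncated fluctuation. Multiply the $i$-th summand by $\chi(\|Y^\top Z_iY\|_F/\ell^5)$, and subtract the barred quantity from the resulting average. Here $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\tilde h$ we take $B=0$ in $Y$, so that $\tilde h$ depends only on $(U,Q)$. All these maps are equivariant.

We add a leave-one-out index $\iota\in\{0,\dots,t\}$. In version $\iota=i\ge1$, the $i$-th truncated summand is replaced by its expectation. The default is $\iota=0$. We give the arguments the Euclidean distance, plus $d^{-1/2}$ when the indices differ. We write $f=O^*(a)$ if the supremum and the Lipschitz constant of $f$ are both at most $\ell^Ca$.

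\begin{lemma}\label{lem:conc}
The maps $\bar h,\bar\cF,\bar\cR$ and their first two derivatives are bounded by $\ell^C$. With probability at least $1-t^{-5}$, the maps $\tilde h,\widetilde\cF,\widetilde\cR$ are $O^*(\eta^2)$, and for every $i$,
\begin{equation}\label{eq:Z}
\|Z_i\|\le Cd\log t,\qquad \|Z_iY\|_F\le\ell^C\sqrt d\ \text{ whenever }\|Y^\top Z_iY\|_F\le2\ell^5 .
\end{equation}
\end{lemma}
Section~\ref{sec:emp} gives the proof. From now on we work on this event.

Write $\bar\cR=\bar b-\cH B$, where $\bar b$ and the self-adjoint operator $\cH$ depend on $(U,Q,Q',T)$. Let $\zeta\in[0,1]$ be an $\ell^C$-Lipschitz function of $\lambda_{\min}(\cH)$ and $\|\bar b\|_F$ with two properties. It equals $1$ if $\cH\succeq2/\ell$ and $\|\bar b\|_F\le\ell/2$. It equals $0$ unless $\cH\succeq1/\ell$ and $\|\bar b\|_F\le\ell$. Define $\bar B$ and $\widehat B$ by
\begin{equation}\label{eq:fix}
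\bar B=\zeta\cH^{-1}\bar b,\qquad \widehat B=\bar B+\zeta\cH^{-1}\widetilde\cR(\widehat B).
\end{equation}
We have $\|\bar B\|_F\le\ell^2$ and $\widetilde\cR=O^*(\eta^2)$. So the second equation asks for the fixed point of a contraction of the ball $\|B\|_F\le2\ell^2$. It has a unique solution, and $\widehat B=\bar B+O^*(\eta^2)$. Next put
\begin{gather*}
U^\circ=U^*\Psi+\Pi UR,\qquad
\cE=\eta\,U^*J+\big[\bar\cF(\widehat B)-\bar\cF(\bar B)+\widetilde\cF(\widehat B)\big]T',\\
\cN(U,\omega)=(U^\circ+\cE)\big(I+U^{\circ\top}\cE+\cE^\top U^\circ+\cE^\top\cE\big)^{-1/2}-U^\circ .
\end{gather*}
Since $\bar\cF$ is affine in $B$, we have $\cE=O^*(\eta)$. Hence $\cN=O^*(\eta)$, and $\cN$ is equivariant.

Call $(U,B)$ \emph{regular} if $U^\top S_iU\succeq2/\ell$ and $\|Y^\top Z_iY\|_F\le\ell^5/2$ for all $i$. Call $(U,\omega)$ \emph{matched} if $U$ is orthonormal, $Q=U^{*\top}U$, $Q'=\sqrt m\,QT$, and one of the following holds:
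\[
T=T_1;\qquad\text{or}\qquad T=m^{-1/2}I\ \text{ and }\ \sigma_{\min}(Q)\ge1/2 .
\]

\begin{lemma}\label{lem:step}
Let $(U,\omega)$ be matched.

\emph{(a)} We have $\zeta=1$, $\|\bar B\|_F\le L^C$ and $\langle B,\cH B\rangle\ge\frac m3\|BTW^{1/2}\|_F^2$. Both $\|\bar h\|_F$ and $\|\bar B-\bar U(\sqrt m\,T)^{-1}\|_F$ are at most $t^{-8}$.

\emph{(b)} If $(U,\widehat B)$ is regular, then steps 1 and 2 from $U$ have unique solutions, and $\widehat U=\sqrt m\,\widehat BT$. Conversely, if $\|B\|_F\le2\ell^2$, the pair $(U,B)$ is regular, and $\sqrt m\,BT$ solves step 2, then $B=\widehat B$.

\emph{(c)} Suppose that $(U,\widehat B)$ is regular, that $\Psi,T,T',R$ are as in Lemma~\ref{lem:pop}, and that $J=\eta^{-1}\sqrt m\,hT_2N$. Then $\widehat U$ has rank $r$, and its span has an orthonormal basis $U^+$ with
\begin{equation}\label{eq:step}
\|U^+-U^*\Psi-\Pi UR-\cN(U,\omega)\|_F\le t^{-5}.
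\end{equation}
\end{lemma}
Section~\ref{sec:emp} gives the proof.

\medskip\noindent\textbf{Frozen trajectories:}
For arbitrary $\bom=(\omega_0,\dots,\omega_{K-1})\in\Omega^K$, define
\[
\sU_0^\perp=\Pi U_0,\qquad \sU_k=U^*Q_k+\sU_k^\perp,\qquad \sU_{k+1}^\perp=\sU_k^\perp R_k+\Pi\,\cN(\sU_k,\omega_k).
\]
Since $\|R_k\|\le1$, each step is $(1+\ell^C\eta)$-Lipschitz in $\sU_k^\perp$, and $(1+\ell^C\eta)^K\le2$. Therefore $\sU_k$ is $\ell^C$-Lipschitz and equivariant in $(U_0,\bom)$. Changing $\iota$ moves it by at most $\ell^C\eta/\sqrt d$. Moreover,
\begin{equation}\label{eq:Xi}
\sU_k^\perp=\Pi U_0R_0\cdots R_{k-1}+\Xi_k,\qquad\|\Xi_k\|_F\le\ell^C\eta ,
\end{equation}
so $\sU_k$ stays in the domain of $\cN$.

\begin{lemma}[Regularity]\label{lem:reg}
Outside an event of probability $t^{-4}$, the following holds for all $\bom$, all $k<K$ and all orthonormal $U$ with $\|U-\sU_k\|_F\le t^{-4}$. With $B=\widehat B(U,\omega_k)$,
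\begin{equation}\label{eq:reg}
U^\top S_iU\succeq4/\ell\quad\text{and}\quad\|Y^\top Z_iY\|_F\le L^C\ell^4\qquad\text{for all }i.
\end{equation}
\end{lemma}

\begin{lemma}[Reflection]\label{lem:refl}
Outside an event of probability $t^{-4}$, the following holds for all $\bom$, all $k<K$ and all unit $z$. With $a_l=\|\omega_l^{O_z}-\omega_l\|_F$,
\begin{align*}
\|\tilde h(\sU_k,Q_k)z\|&\le\ell^C\eta^2\Big(d^{-1/2}+\|Q_kz\|+\sum_{l<k}a_l\Big),\\
\|U^{*\top}\cN(\sU_k,\omega_k)z\|&\le\ell^C\eta\Big(d^{-1/2}+\sum_{l\le k}a_l\Big).
\end{align*}
\end{lemma}
Section~\ref{sec:frozen} proves both lemmas.

\medskip\noindent\textbf{Global phase:}
Realize $U_0$ as $G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. By Lemma~\ref{lem:tech}(a,c), with probability at least $1-\delta/4$,
\begin{equation}\label{eq:init}
\sigma_{\min}(U^{*\top}U_0)\ge L^{-C}d^{-1/2}.
\end{equation}
We construct bases $U_k$ of the true iterates by induction. Given $U_l$, let $\omega_l$ consist of the matrices of Lemma~\ref{lem:pop} and the matrix $J$ of Lemma~\ref{lem:step}(c). The induction hypothesis for $l<k$ is that $\omega_l\in\Omega$, that $U_{l+1}$ satisfies \eqref{eq:step}, and that
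\begin{equation}\label{eq:ind}
\|J_lz\|\le\|\Psi_lz\|,\qquad\|(Q_{l+1}-\Psi_l)z\|\le\tfrac\gamma2\|\Psi_lz\|\qquad\text{for all }z.
\end{equation}

Assume this, and fix a unit $z$. Put $z_k=z$ and $z_l=R_lz_{l+1}$ for $l<k$. By \eqref{eq:pop} and \eqref{eq:ind},
\begin{equation}\label{eq:decay}
\|Q_lz_l\|\le(1-\gamma/2)^{k-l}\|Q_kz\|.
\end{equation}
Lemma~\ref{lem:pop}(c) gives $\|z_l-z_{l+1}\|\le L^C\|\Psi_lz_{l+1}\|\le2L^C\|Q_kz\|$. Summing over at most $K$ steps,
\[
\|Q_lz\|\le\|Q_lz_l\|+\|z-z_l\|\le L^C\|Q_kz\|\qquad\text{for all }l\le k.
\]
By Lemma~\ref{lem:pop}(c) and \eqref{eq:ind}, we also have $a_l\le L^C\|Q_{l+1}z\|$ for $l<k$. With \eqref{eq:init}, these bounds give
\begin{equation}\label{eq:past}
d^{-1/2}+\sum_{l<k}a_l\le L^C\|Q_kz\|,
\end{equation}
where $C$ does not depend on $k$.

Run the frozen trajectory with these parameters. By \eqref{eq:step} and stability, $\|U_k-\sU_k\|_F\le2Kt^{-5}\le t^{-4}$. Since $\widehat B$ does not depend on $J_k$, Lemma~\ref{lem:reg} shows that $(U_k,\widehat B)$ is regular. In particular $h=\bar h+\tilde h$ at $U_k$. Lemma~\ref{lem:refl} and \eqref{eq:past} now give
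\[
\|hz\|\le\ell^C\eta^2\|Q_kz\|\qquad\text{for all }z.
\]
Here additive errors of order $t^{-4}$ are absorbed by \eqref{eq:past}. Hence, by Lemma~\ref{lem:pop}(c),
\[
\|J_kz\|\le\ell^C\eta\sqrt m\,\|Q_kT_2Nz\|\le\|\Psi_kz\|.
\]
As $\|\Psi_k\|\le1$, we get $\omega_k\in\Omega$, and Lemma~\ref{lem:step}(c) supplies $U_{k+1}$. Finally, $a_k+\|Q_kz\|\le L^C\|\Psi_kz\|$. So \eqref{eq:step}, \eqref{eq:past} and the second bound of Lemma~\ref{lem:refl} give
\[
\|(Q_{k+1}-\Psi_k)z\|\le\ell^C\eta\|\Psi_kz\|\le\tfrac\gamma2\|\Psi_kz\|.
\]
This completes the induction for all $k<K$.

By \eqref{eq:decay} with $l=0$ and by \eqref{eq:init}, $\|R_0\cdots R_{k-1}\|\le L^C\sqrt d\,(1-\gamma/2)^k$. With \eqref{eq:Xi}, we conclude that
\begin{equation}\label{eq:near}
\|\Pi U_k\|_F\le\ell^C\eta\qquad\text{for }K/2\le k<K.
\end{equation}

\medskip\noindent\textbf{Local phase:}
Give the span of $B$ the coordinate $\Pi B(U^{*\top}B)^{-1}$. The subspace with coordinate $\Delta$ has the basis $U(\Delta)=(U^*+\Delta)(I+\Delta^\top\Delta)^{-1/2}$, and $\|\Pi U(\Delta)\|_F\le\|\Delta\|_F$. Evaluate $\widehat B$ and $\bar B$ at $U(\Delta)$, with matched parameters and $T=m^{-1/2}I$. Let $\Phi(\Delta)$ and $\bar\Phi(\Delta)$ be their coordinates.

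At $\Delta=0$, the matrix $\bar B$ is within $t^{-8}$ of $U^*$. So on a ball $\|\Delta\|_F\le\ell^{-C}$ both maps are defined, $\Phi-\bar\Phi=O^*(\eta^2)$, and the second derivative of $\bar\Phi$ is at most $\ell^C$. By \eqref{eq:pop}, the coordinate of $\bar U$ is $\Delta QR\Psi^{-1}$, and $\|QR\Psi^{-1}\|\le1-\gamma$. Therefore
\[
\|\bar\Phi(\Delta)\|_F\le(1-\gamma)\|\Delta\|_F+t^{-6}.
\]
Taking $\|\Delta\|_F=t^{-3}$ shows that the derivative of $\bar\Phi$ at $0$ has norm at most $1-\gamma+t^{-2}$. Hence $\Phi$ is $(1-\gamma/2)$-Lipschitz on a smaller ball, still of radius $\ell^{-C}$. It maps this ball into itself, because $\|\Phi(0)\|_F\le\ell^C\eta^2$.

Let $\Delta_k$ be the coordinate of $U_k$. For $K/2\le k<K$ it lies in the ball, by \eqref{eq:near}. The solution $\widehat U$ at such a step is the matrix $\widehat B$ of the global phase times $\sqrt m\,T_1$, and $\|\sqrt m\,T_1\|\le2/\sqrt\lambda$. So $\|\widehat U\|_F\le L^C$, and $(U_k,\widehat U)$ satisfies \eqref{eq:reg} with a larger $C$. These properties survive a rotation of the basis. The converse in Lemma~\ref{lem:step}(b) then gives $\Delta_{k+1}=\Phi(\Delta_k)$.

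By contraction and the choice of $K$, the entire orbit of $\Delta_{K-1}$ under $\Phi$ stays within $t^{-4}$ of $\Delta_{K-1}$. By \eqref{eq:Z} and \eqref{eq:reg}, the pair $(U,\widehat B)$ is regular at every point of this orbit. By Lemma~\ref{lem:step}(b), the orbit is the true trajectory. Thus all steps are uniquely defined, the subspaces converge, and
\begin{equation}\label{eq:local}
\|\Pi U_k\|_F\le(1-\gamma/2)^{k-K/2}+20\tau\|\Phi(0)\|_F\qquad\text{for all }k\ge K/2.
\end{equation}

\medskip\noindent\textbf{Final error:}
It remains to bound $\Phi(0)$. Take $U=U^*$, so that $W=\Lambda+\sigma^2/(n-1)\succeq\lambda\tau$, and let $D=\widehat B-U^*$. The fixed pair $(U^*,U^*)$ is regular with probability at least $1-t^{-4}$, by Lemma~\ref{lem:tech}(a,b). Then \eqref{eq:fix} gives
\[
\cR(U^*)=\cH D+\widetilde\cR(U^*)-\widetilde\cR(\widehat B).
\]
Taking the inner product with $D$ and using Lemma~\ref{lem:step}(a), we get $\langle D,\cR(U^*)\rangle\ge\frac14\|DW^{1/2}\|_F^2$. Hence
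\begin{equation}\label{eq:phi0}
\|\Phi(0)\|_F\le2\|D\|_F\le8(\lambda\tau)^{-1/2}\|\cR(U^*)W^{-1/2}\|_F .
\end{equation}

Here $\cR(U^*)=\frac1{mt}\sum_iX_i^\top p_iv_i^\top$, where $p_i$ is the residual of task $i$. We have $U^{*\top}\cR(U^*)=0$. Condition on all $X_iU^*$ and $\varepsilon_i$. In a basis of the complement of $U^*$, the $d-r$ rows of $\cR(U^*)W^{-1/2}$ are then independent centered Gaussian vectors. Their common covariance has trace
\[
(mt)^{-2}\sum_i\|p_i\|^2\|W^{-1/2}v_i\|^2 .
\]
The variable $\|p_i\|^2\sim\sigma^2\chi^2_n$ is independent of $v_i$, and $\frac1t\sum_i\E v_iv_i^\top=W$. So the trace has mean at most $\sigma^2r/(mt)$. By Chebyshev's inequality, it exceeds twice this bound with probability at most $L^C/t$. Gaussian concentration then gives, with conditional probability at least $1-\delta/4$,
\[
\|\cR(U^*)W^{-1/2}\|_F^2\le C\sigma^2r\,(d+\log(1/\delta))/(mt).
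\]
Substituting in \eqref{eq:phi0} and \eqref{eq:local} proves \eqref{eq:main}. The failure probabilities add up to less than $\delta$. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\log d/\log(t/d)\le1/a$ and $\tau=1$, so Theorem~\ref{thm:main} applies. With $b_i=(I-U_kU_k^\top)\theta_i$,
\[
U_kv_i-\theta_i=U_k(U_k^\top S_iU_k)^{-1}U_k^\top S_ib_i-b_i .
\]
Every iterate is regular, so by \eqref{eq:Z} this has norm at most $t^2\|\Pi U_k\|\,\|v_i^*\|$. Apply \eqref{eq:main} with accuracy $\epsilon/t^3$.
\end{proof}

\subsection{Analysis of the population update}\label{sec:pop}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Let $P=FF^\top$, $H=\Lambda-P$, $M=P+s$ and $E=U^*\Lambda^{1/2}-UF^\top$. Then
\[
U^\top E=0,\qquad E^\top E=H\succeq0,\qquad MF=FW,\qquad \tr H\le(n-1)s .
\]
With $x=\sigma_{\min}(Q)^2$, we have $F^\top F\succeq\lambda x$ and $\tr H\ge\lambda(1-x)$. So $W\succeq\lambda/m$.

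\emph{Step 1: the risk.} Write $B=U+UA+D$ with $U^\top D=0$. Consider one task, and put
\[
a=Q^\top v_i^*,\quad b=U^*v_i^*-Ua,\quad u=D^\top b,\quad \varsigma=\|b\|^2+\sigma^2,\quad G=X_iU,\quad\Sigma=G^\top G .
\]
We may assume $\varsigma>0$, as the formulas below are trivial otherwise. The vector $\xi=X_ib+\varepsilon_i\sim N(0,\varsigma I)$ is independent of $G$. The head is $v=a+\Sigma^{-1}G^\top\xi$, and the residual $p$ is the projection of $\xi$ off the range of $G$. Also $X_iD=\xi u^\top/\varsigma+G'$, where $G'$ is independent of $(G,\xi)$ and has independent centered rows of covariance $D^\top D-uu^\top/\varsigma$.

We use $\E\Sigma^{-1}=I/(n-1)$ and the following form of Gaussian integration by parts. If $f$ is homogeneous of degree $j$ and $x$ is standard Gaussian, then $\E[(\|x\|^2-\dim x)f(x)]=j\,\E f(x)$. These give $\E vv^\top=aa^\top+\varsigma/(n-1)$ and
\begin{align*}
\E\langle p,X_iDv\rangle&=n\,u^\top a,&
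\E\|X_iDv\|^2&=m\,\E\|Dv\|^2+\tfrac{2}{n-1}\|u\|^2,\\
\E\langle GAv,X_iDv\rangle&=u^\top Aa+(\tr A)\,u^\top a,&
\E\|GAv\|^2&=m\|Aa\|^2+\varsigma\,\E\tr(A^\top\Sigma A\Sigma^{-1}).
\end{align*}
By rotation invariance, $\E[\Sigma_{ij}(\Sigma^{-1})_{kl}]=c_1\delta_{ij}\delta_{kl}+c_2(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. The identities $\Sigma\Sigma^{-1}=I$ and $\E[(\tr\Sigma)\Sigma^{-1}]=(mr-2)\E\Sigma^{-1}$ show that we can take $c_1=m/(n-1)$ and $c_2=-1/(n-1)$.

The task averages of $aa^\top$, $ba^\top$ and $bb^\top$ are $F^\top F$, $EF$ and $EE^\top$. So $m$ times the risk \eqref{eq:poprisk} equals a constant plus
\begin{multline}\label{eq:risk}
-2n\langle D,EF\rangle+m\|AW^{1/2}\|_F^2+m\|DW^{1/2}\|_F^2+\tfrac2{n-1}\|E^\top D\|_F^2\\
-s\big(\tr(A^2)+(\tr A)^2\big)+2\langle DA,EF\rangle+2(\tr A)\langle D,EF\rangle .
\end{multline}
Since $s\preceq W$ and $\|EFW^{-1/2}\|_F^2\le ms$, the second line has absolute value at most
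\[
(1+r+2\sqrt{mr})\big(\|AW^{1/2}\|_F^2+\|DW^{1/2}\|_F^2\big).
\]
If $U=U^*$, then $E=0$ and the linear term vanishes. This proves (a).

\emph{Step 2: the minimizer.} The stationarity equations of \eqref{eq:risk} are
\begin{gather*}
mDW+\tfrac2{n-1}EE^\top D=EF(n-\tr A-A^\top),\\
mAW-sA^\top+D^\top EF=-\rho I,\qquad\text{where }\rho=\langle D,EF\rangle-s\tr A .
\end{gather*}
We look for a solution of the form
\[
D=ED_0FW^{-1},\qquad A=-\rho(mW-s)^{-1}+W^{-1}F^\top A_0FW^{-1},
\]
with $r\times r$ matrices $D_0,A_0$. Put $\alpha=\tr(A_0PM^{-2})$, so that $\tr A=\alpha-\rho\tr(mM-s)^{-1}$. Because $MF=FW$, it suffices that
\begin{align}
mA_0-sA_0^\top M^{-1}&=-D_0^\top H,\label{eq:s1}\\
\rho\big(1-s\tr(mM-s)^{-1}\big)&=\tr(D_0^\top HPM^{-1})-s\alpha,\label{eq:s2}\\
mD_0-(n-\tr A)I&=\rho(mM-s)^{-1}-PM^{-1}A_0^\top M^{-1}-\tfrac2{n-1}HD_0M^{-1}.\label{eq:s3}
\end{align}
Equations \eqref{eq:s1} and \eqref{eq:s2} determine $A_0$ and $\rho$ as linear functions of $D_0$. Indeed $sM^{-1}\preceq I$, and the factor multiplying $\rho$ lies in $[\frac{n-1}{m-1},1]$. Using also $sPM^{-2}\preceq\frac14$, we get
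\[
\|A_0\|_*\le\frac{\tr H}{m-1}\|D_0\|,\qquad|\alpha|\le\tfrac14\|D_0\|,\qquad|\rho|\le\frac{m\tr H}{n-1}\|D_0\|\le ms\|D_0\|.
\]
(If $s=0$, then $H$, $A_0$ and $\rho$ vanish.) Hence $|\tr A|\le(r+1)\|D_0\|$, and the right side of \eqref{eq:s3} has norm at most $5\|D_0\|$. So \eqref{eq:s3} has a solution, by contraction, and $\|D_0\|\le n/(n-6)$. With $\nu=(n-\tr A)/m$, it follows that
\begin{equation}\label{eq:D0}
D_0=\nu I+O(1/m),\qquad 1-\frac{2r+2}m\le\nu\le1+\frac2m .
\end{equation}

Let $\widehat F=mFT_2$, so that $\widehat F^\top\widehat F=I-T_2^2$. Substitute the solution in $\widetilde U=m(U+UA+D)WT_2$ and use
\[
(m-1)W(mW-s)^{-1}=I-F^\top(mM-s)^{-1}F .
\]
The result is
\begin{equation}\label{eq:Ut}
\widetilde U=U\widetilde R+U^*\Lambda^{1/2}D_0\widehat F,\qquad \widetilde R=\beta T_2+F^\top\Theta\widehat F,
\end{equation}
where
\[
\beta=m\Big(s-\frac\rho{m-1}\Big),\qquad\Theta=I-D_0+M^{-1}A_0+\frac{\rho}{m-1}(mM-s)^{-1}.
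\]
The bounds above give $|\beta|+\|\Theta\|\le C$.

\emph{Step 3: contraction.} Put $\vartheta=\tr\Lambda/m$. By \eqref{eq:conv}, $\vartheta/\lambda$ and $r/m$ are smaller than any fixed constant that we need. Let $\Gamma=\beta/m+P\Theta$. By \eqref{eq:Ut},
\[
Q\widetilde R=\Lambda^{-1/2}\Gamma\widehat F,\qquad U^{*\top}\widetilde U=(\Lambda^{-1/2}\Gamma+\Lambda^{1/2}D_0)\widehat F .
\]
By Step 2,
\[
\Gamma=\Gamma_0+O(\vartheta),\qquad\text{where }\ \Gamma_0=\frac{\sigma^2}{n-1}+\max(1-\nu,0)\,P\ \text{ and }\ 0\preceq\Gamma_0\preceq2\tau\Lambda .
\]
The matrices $\widetilde U$ and $U\widetilde R$ have the same component orthogonal to $U^*$. So for $x=\widehat Fz$,
\begin{equation}\label{eq:key}
\begin{split}
\|\widetilde Uz\|^2-\|\widetilde Rz\|^2&=\|U^{*\top}\widetilde Uz\|^2-\|Q\widetilde Rz\|^2\\
&=2\langle\Gamma x,D_0x\rangle+\|\Lambda^{1/2}D_0x\|^2\ \ge\ x^\top\Gamma_0x+\tfrac\lambda2\|x\|^2 .
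\end{split}
\end{equation}
The inequality uses \eqref{eq:D0}, in particular $\langle Px,D_0x\rangle\ge\nu\,x^\top Px-C\vartheta\|x\|^2$. Since $\Gamma_0\Lambda^{-1}\Gamma_0\preceq2\tau\Gamma_0$, we also have
\[
\|Q\widetilde Rz\|^2\le4\tau\big(x^\top\Gamma_0x+\tfrac\lambda2\|x\|^2\big).
\]
Therefore $\|\widetilde Rz\|\le\|\widetilde Uz\|$ and $\|Q\widetilde Rz\|\le(1+\frac1{4\tau})^{-1/2}\|U^{*\top}\widetilde Uz\|$. Once $\widetilde U$ is known to have full rank, \eqref{eq:pop} follows with $R=\widetilde RN$ and $\Psi=U^{*\top}\widetilde UN$.

\emph{Step 4: nondegeneracy.} We claim that
\begin{equation}\label{eq:dich}
\widehat F^\top\widehat F\succeq\lambda/5\qquad\text{or}\qquad\beta\ge\lambda/4 .
\end{equation}
The first alternative holds if $P\succeq\lambda/(4m)$. Otherwise $P$ has a unit eigenvector $y$ with eigenvalue below $\lambda/(4m)$. Then $y^\top Hy\ge3\lambda/4$ and $s\ge3\lambda/(4m)$. Hence $sM^{-1}\succeq\frac34yy^\top$ and $s\tr(HM^{-1})\ge\lambda/2$. By \eqref{eq:D0}, the right side of \eqref{eq:s2} is at most
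\[
\tr(HPM^{-1})+C\vartheta=\tr H-s\tr(HM^{-1})+C\vartheta\le\tr H-\lambda/4 .
\]
So $\rho/(m-1)\le(\tr H-\lambda/4)/(n-1)$, which gives $\beta\ge\lambda/4$.

Next, $\|Fz\|\le\sqrt2\|\widehat Fz\|$ and $\|(I-T_2)z\|\le\|\widehat Fz\|$. Hence $\|\widetilde Rz\|\ge\beta\|z\|-C\|\widehat Fz\|$. Together with \eqref{eq:key} and \eqref{eq:dich}, this gives $\sigma_{\min}(\widetilde U)\ge L^{-C}$. The upper bound is clear from \eqref{eq:Ut}, so (b) is proved.

\emph{Step 5: part (c).} Say that a matrix $V$ is \emph{close to} a scalar $v$ if $\|V\|+|v|\le L^C$ and
\[
\|(V-v)z\|+\|(V^\top-v)z\|\le L^C\|\widehat Fz\|\qquad\text{for all }z.
\]
This property passes to products. For unit $z$ it implies $\|O_zVO_z-V\|_F\le L^C\|\widehat Fz\|$.

The matrices $T_1$, $T_2$ and $T_1^{-1}T_2$ are functions of $F^\top F$ that lie between $T_2$ and $I$, so they are close to $1$. By \eqref{eq:Ut}, $\widetilde R$ is close to $\beta$. By the equalities in \eqref{eq:key}, $N^{-2}$ is close to $\beta^2$. Suppose that $\beta\ge\lambda/4$. The identity $N^{-1}-\beta=(N^{-1}+\beta)^{-1}(N^{-2}-\beta^2)$ shows that $N^{-1}$ is close to $\beta$. Then $N$ is close to $1/\beta$, and $R$ is close to $1$. In the other case of \eqref{eq:dich}, every matrix of norm at most $L^C$ is close to $1$.

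In both cases $\|\widehat FN^{-1}z\|\le L^C\|\widehat Fz\|$ for all $z$. With \eqref{eq:key}, this gives
\[
\|\widehat Fz\|\le L^C\|\widehat FNz\|\qquad\text{and}\qquad\|\widehat FNz\|\le\sqrt{2/\lambda}\,\|\Psi z\|.
\]
Finally, $\|Qz\|$ and $\|Q'z\|$ are at most $\sqrt{2/\lambda}\,\|\widehat Fz\|$, and $m\|QT_2Nz\|\le\lambda^{-1/2}\|\widehat FNz\|$. This proves (c).
\end{proof}

\subsection{Analysis of the empirical update}\label{sec:emp}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The vectors $g_i$ and $w_i$ are functions of $(Y^\top Z_iY,\omega)$, and $S_i=I+m^{-1/2}Z_i$. So, apart from the projection $\pi$, each summand is a sum of terms of the forms
\[
\psi_i,\qquad Y\psi_i,\qquad Z_iY\psi_i,\qquad\text{where }\psi_i=\psi_i(Y^\top Z_iY,\omega).
\]
Each $\psi_i$ and its first two derivatives are at most $\ell^C(1+\|Y^\top Z_iY\|_F)^C$.

Take a directional derivative of order at most two, and its inner product with a unit matrix. The result is bounded by $\ell^C$ times a polynomial of bounded degree in $O(r^2)$ forms $a^\top Z_ib$, with unit vectors $a,b$. By Lemma~\ref{lem:tech}(a), its second moment is at most $\ell^C$. This proves the first claim. Since $\|Y\|_F\le3\ell^2$, the cutoff differs from $1$ with probability at most $2e^{-c\ell/r}\le t^{-20}$. By Cauchy--Schwarz, truncation changes each mean and its first derivative by at most $t^{-9}$.

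For the truncated summands we need a subexponential bound on first derivatives. The only terms that are not bounded by a single form are products of two forms $a^\top Z_iy$, where $a$ is a unit vector and $y$ is a column of $Y$. These terms vanish unless $|y^\top Z_iy|\le2\ell^5$. Restricted to that event, $a^\top Z_iy$ is subgaussian with norm at most $\ell^C$. To see this, let $\hat y=y/\|y\|$ and split $a$ into its components along $\hat y$ and orthogonal to it. For the first component,
\[
(\hat y^\top Z_iy)^2=|y^\top Z_iy|\,|\hat y^\top Z_i\hat y|\le2\ell^5|\hat y^\top Z_i\hat y|,
\]
which is subexponential. The second component gives, conditionally on $X_i'y$, a centered Gaussian of variance at most $y^\top S_iy\le\ell^C$.

So the tested values and first derivatives of the truncated summands have subexponential norm at most $\ell^C$. Take a net of mesh $t^{-10}$ for the arguments, the direction and the test matrix. Its size is at most $\exp(Cdr^2\log t)$. By Bernstein's inequality, all centered averages on the net are at most $\ell^C\sqrt{d/t}=\ell^C\eta^2$, for every $\iota$, with probability at least $1-t^{-6}$. With the same probability, Lemma~\ref{lem:tech}(a) gives
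\[
\|Z_i\|\le C(\sqrt d+d/\sqrt m)\log t\qquad\text{for all }i.
\]
All second derivatives are then at most $t^4$, so the bounds extend from the net to the whole domain. The domain is convex, and the Lipschitz bound follows for each $\iota$.

The last display implies \eqref{eq:Z} if $m\ge d$. If $m<d$, use $\|S_iy\|^2\le\|S_i\|\,y^\top S_iy\le\ell^Cd/m$ for each column $y$ of $Y$. By \eqref{eq:Z}, changing $\iota$ changes an average by at most $\ell^C\sqrt d/t\le\ell^C\eta^2d^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For matched arguments, $U^\top(\theta_i-UQ^\top v_i^*)=0$ and $I+m^{-1/2}U^\top Z_iU=U^\top S_iU$. So if $\phi$ is replaced by the true inverse, then
\[
v_i=Q^\top v_i^*+m^{-1/2}g_i,\qquad w_i=\sqrt m\,Tv_i .
\]
In that case $\E h=0$, and $\E\cR=0$ is the normal equation of \eqref{eq:poprisk} for $\sqrt m\,BT$.

(a) By Lemma~\ref{lem:tech}(b) and \eqref{eq:conv}, $\phi$ differs from the inverse with probability at most $t^{-20}$. The same lemma bounds the moments of $\|(U^\top S_iU)^{-1}\|$ of bounded order by constants. By Cauchy--Schwarz, the replacement changes $\bar h,\bar b,\cH,\bar\cF$ by at most $t^{-9}$. For both choices of $T$ we have $mTWT\succeq\lambda/4$ and $\|Q'\|+\|T\|\le L^C$. The latter gives $\|\bar b\|_F\le L^C$. Now (a) follows from Lemma~\ref{lem:pop}(a).

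(b) At a regular pair, and for all nearby $B$, no cutoff is active. There, \eqref{eq:fix} is equivalent to $\cR(B)=0$, the normal equation of step 2. The solutions of the normal equation form an affine space. If that space contained $\widehat B$ and a second point, it would contain points arbitrarily close to $\widehat B$. These would also solve \eqref{eq:fix}, whose solution is unique. The converse follows from the same uniqueness.

(c) Write $S_i=I+m^{-1/2}Z_i$ in $\cR(\widehat B)=0$, and multiply on the right by $\sqrt m\,T'$. This gives
\[
\sqrt m\,\widehat B\Big(\frac1t\sum_iw_iw_i^\top\Big)T'=mU^*\Lambda QT_2N+\eta\,U^*J+\cF(\widehat B)T'.
\]
The same computation for the population equation, together with (a), gives
\[
U^\circ=\widetilde UN=mU^*\Lambda QT_2N+\bar\cF(\bar B)T'+O(t^{-7}).
\]
So the left side of the first identity is $U^\circ+\cE+O(t^{-7})$. As $U^\circ$ is orthonormal and $\cE$ is small, this matrix has rank $r$. It therefore has the same span as $\widehat B$. Its polar factor $U^+$ satisfies \eqref{eq:step}.
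\end{proof}

\subsection{Analysis of the frozen trajectories}\label{sec:frozen}

Fix a net of $\Omega^K$ of mesh $t^{-4}$. The dimension is $7r^2K$, so the net has at most $\exp(L^C)$ points.

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Fix $i$, $k$ and a net point. Let $Y^{(i)}=[U^*,e,\sU_k,\widehat B(\sU_k,\omega_k)]$ and $\Xi^{(i)}=\Xi_k$, both computed with $\iota=i$. Their construction uses only the bounds of Lemma~\ref{lem:conc} for version $i$; we set them to zero if those bounds fail. They are thus independent of task $i$. By Lemma~\ref{lem:tech}(a) and a union bound, with probability at least $1-t^{-5}$,
\[
\|Y^{(i)\top}Z_iY^{(i)}\|_F\le L^C\ell^4,\qquad\|S_i^{1/2}\Xi^{(i)}\|_F\le L^C\|\Xi^{(i)}\|_F\le\ell^C\eta
\]
for all $i$, all $k$ and all net points. By Lemma~\ref{lem:tech}(b) and \eqref{eq:conv}, with the same probability,
\begin{equation}\label{eq:small}
x^\top S_ix\ge64\|x\|^2/\ell\qquad\text{for all }i\text{ and all }x\in\mathrm{span}(U^*,U_0).
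\end{equation}

Now take any $\bom$ and $U$ as in the lemma, and the nearest net point. Then $\|Y-Y^{(i)}\|_F\le\ell^C\eta/\sqrt d$. By \eqref{eq:Z}, the matrices $Y^\top Z_iY$ and $Y^{(i)\top}Z_iY^{(i)}$ differ by at most $1$. This is the second bound in \eqref{eq:reg}.

For the first bound, \eqref{eq:Xi} gives $U=V+\Xi$, where the columns of $V$ lie in $\mathrm{span}(U^*,U_0)$ and $\|\Xi-\Xi^{(i)}\|_F\le\ell^C\eta/\sqrt d$. Hence $\sigma_{\min}(V)\ge1/2$ and, by \eqref{eq:Z}, $\|S_i^{1/2}\Xi\|\le\ell^C\eta$. With \eqref{eq:small},
\[
\sigma_{\min}(S_i^{1/2}U)\ge4\ell^{-1/2}-\ell^C\eta\ge2\ell^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refl}]
Condition on the data. Let $f(U_0,\bom)$ be $\tilde h(\sU_k,Q_k)$ or $U^{*\top}\cN(\sU_k,\omega_k)$. It is $\varrho$-Lipschitz, with $\varrho=\ell^C\eta^2$ in the first case and $\varrho=\ell^C\eta$ in the second. Let $\bar f(\bom)$ be its mean over $U_0$. Apply Lemma~\ref{lem:tech}(d) to each entry of $f$ at each net point. With probability at least $1-t^{-4}$, for both maps, all $k$ and all $\bom$,
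\[
\|f(U_0,\bom)-\bar f(\bom)\|_F\le L^C\varrho\,d^{-1/2}.
\]
The matrix $U_0O_z$ has the same law as $U_0$, so equivariance gives $\bar f(\bom^{O_z})=\bar f(\bom)O_z$. Therefore
\[
2\|\bar f(\bom)z\|=\|\bar f(\bom^{O_z})-\bar f(\bom)\|_F .
\]
The right side is at most $\varrho$ times the change in the parameters on which $f$ depends. These are $\omega_0,\dots,\omega_{k-1},Q_k$ in the first case, and $\omega_0,\dots,\omega_k$ in the second.
\end{proof}

\section{Technical lemmas}\label{sec:tech}

\begin{lemma}[Known results]\label{lem:tech}
Let $G$ be a standard Gaussian $m\times p$ matrix.
\begin{enumerate}
\item[(a)] \cite{ver} Let $Z=\sqrt m(G^\top G/m-I)$. For fixed $a,b$, the subexponential norm of $a^\top Zb$ is at most $C\|a\|\|b\|$. With probability at least $1-2e^{-u}$,
\[
\|Z\|\le C\big(\sqrt{p+u}+(p+u)/\sqrt m\big).
\]
An average of $t$ independent centered variables of subexponential norm at most $1$ has absolute value at most $C(\sqrt{u/t}+u/t)$, with probability at least $1-2e^{-u}$.
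\item[(b)] \cite[Proposition 10.4]{hmt} If $m\ge\max(2p,8)$, then $\Pr(\sigma_{\min}(G)\le x\sqrt m)\le(6x)^{m/2}$ for all $x>0$.
\item[(c)] \cite{sst} If $m=p$, then $\Pr(\sigma_{\min}(G)\le x/\sqrt p)\le Cx$ for all $x>0$.
\item[(d)] \cite[Chapter 5]{meckes} Let $U_0$ be uniform among orthonormal $d\times r$ matrices, with $r<d$. If $f$ is real-valued and $1$-Lipschitz in the Frobenius norm, then $\Pr(|f(U_0)-\E f(U_0)|\ge x)\le Ce^{-cdx^2}$.
\end{enumerate}
\end{lemma}

\end{document}
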